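# Streaming-SGD with Cyclical Data: A Short Convergence Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Yang et al. (2022) gives three convergence rates for stochastic gradient descent on a periodic data stream (streaming-SGD). After $K$ cycles, the rates are $\mathcal O(1/\sqrt K)$ and $\mathcal O(\log K/\sqrt K)$ for non-convex losses, and $\mathcal O(1/K)$ for strongly convex losses. We derive all three from one scalar inequality, which measures the motion of a cycle along the gradient at its starting point. The same inequality bounds that gradient, so the proof needs no moment estimates for an error vector, no bounded domain, and no small-step condition. We work under the hypotheses that the original proof uses, omitting its bound on the iterates. We also show that the printed step-size condition for the strongly convex rate is incorrect, and prove the rate on the exact range where it holds.

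## 1. Introduction

A model trained on live traffic sees morning data in the morning and evening data in the evening. Each of its stochastic gradients is therefore biased, and only a full cycle represents the objective. Yang et al. (2022) train their Fourier learning models in this way. Their Theorem 8 states that the usual rates of SGD survive when time is counted in cycles. This paper gives a short, self-contained proof of that theorem.

**Problem setup.** A Fourier learning model with period $T$ has the form

$$f_U(x,t)=\sum_{n=0}^N\Big[a_n(x;\theta_n)\sin\frac{2\pi nt}{T}+b_n(x;\rho_n)\cos\frac{2\pi nt}{T}\Big],$$

where $U$ collects all the $\theta_n$ and $\rho_n$. Let $L(U)=\mathbb E[\ell(f_U(x,t),y)]$ be the loss averaged over a period. Cycle $k\ge0$ delivers $\Gamma$ mini-batches. Their empirical losses, each weighted by $1/\Gamma$, are $\widehat L_{k,1},\dots,\widehat L_{k,\Gamma}$. Given a fixed $U_0$ and deterministic step sizes $\eta_k>0$, streaming-SGD sets $U_{k,1}=U_k$ and

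$$g_{k,\tau}=\nabla\widehat L_{k,\tau}(U_{k,\tau}),\qquad U_{k,\tau+1}=U_{k,\tau}-\eta_kg_{k,\tau},\qquad U_{k+1}=U_{k,\Gamma+1}.\tag{1}$$

The form of $f_U$ plays no role in the analysis, and $U$ may range over any separable real Hilbert space.

**Motivation.** The gradients of a cycle are evaluated at different points. This puts a cross term into the analysis: the error of the cycle, multiplied by the gradient or by the distance to the optimum. The hypotheses do not bound the second factor directly, and earlier arguments spend an assumption, a separate estimate, or part of the descent on it. We show that the estimate of the cross term already contains the missing bound.

### 1.1. Related Works

**The original proof.** The only earlier proof of the theorem known to us is Appendix F of Yang et al. (2022), their equations (19)–(56). It bounds two moments of an error vector and then splits into two analyses. The strongly convex analysis follows the distance to the optimum and assumes, at their (36), that the iterates lie in a set of finite diameter. The non-convex analysis follows the loss, with separate bounds on the gradient and on the update. Our argument is closest to the latter.

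**Incremental gradient methods.** Treating a pass over the data as one inexact gradient step is classical (Bertsekas & Tsitsiklis, 2000), and we do the same. Ram et al. (2008) allow noise but require convex components. Mishchenko et al. (2020), Nguyen et al. (2021) and Koloskova et al. (2024) obtain faster rates for finite sums with exact component gradients. Li & Lyu (2023) allow noise, with a random order in each round and a small constant step. These results concern different settings and do not state the theorem considered here.

**Biased SGD.** The shortest general route we know is that of Ajalloeian & Stich (2020). To follow it, one splits the direction of a cycle into gradient, bias and noise, and bounds the last two. Their descent lemma then requires a small step and gives up half of the descent term to absorb the bias. For a $\sigma$-strongly convex loss and steps $\psi/k$, this yields the $\mathcal O(1/K)$ rate only for $\psi>1/\sigma$. Reaching every $\psi>1/(2\sigma)$ takes a further tuning parameter.

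**From descent to rates.** Our last steps are standard. The telescoping sum is that of Ghadimi & Lan (2013). Using strong convexity through a lower bound on the gradient goes back to Polyak (1963); see also Karimi et al. (2016) and Appendix G of Yang et al. (2022). The final induction and the threshold $1/(2\sigma)$ are known from ordinary SGD (Chung, 1954; Nemirovski et al., 2009).

### 1.2. Our Contributions

We estimate one inner product per cycle, in the space of square-integrable random vectors, and use the estimate twice. Its first use bounds the gradient. Its second gives the descent inequality of unbiased SGD, with the full descent term and for every step size. All three rates follow from that inequality. Table 1 shows what this removes. The contribution is this simplification; the individual tools are classical.

| | Yang et al. (2022) | Biased-SGD route | This paper |
|---|---|---|---|
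| Recursions | distance and loss | loss | loss |
| Error of a cycle | first and second moments | bias and noise | one inner product |
| Cross term | diameter bound, separate gradient bound | half of the descent term | the same inner product |
| Extra restriction | bounded iterates | small steps | none |

*Table 1.* Ingredients of the three arguments.

Two examples show why the printed statement needs correction. A change of inner product extends the result to kernel-smoothed updates.

## 2. Analyzing Streaming-SGD in Mean Square

Write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of the parameter space.

**Assumption 1.** *There are constants $G,\Lambda>0$ such that, for all $k$ and $\tau$:*

*(i) $\mathbb E|g_{k,\tau}|^2\le(G/\Gamma)^2$.*

*(ii) $L^*=\inf L$ is finite, and $\nabla L$ is $\Lambda$-Lipschitz.*

*(iii) At least one of the following holds.*

- *(a) Each $\nabla\widehat L_{k,\tau}$ is $(\Lambda/\Gamma)$-Lipschitz, and $\mathbb E[\sum_\tau\nabla\widehat L_{k,\tau}(U_k)\mid U_k]=\nabla L(U_k)$.*
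- *(b) $L=\sum_\tau L_\tau$ for deterministic functions $L_\tau$ with $(\Lambda/\Gamma)$-Lipschitz gradients, and $\mathbb E[g_{k,\tau}\mid U_k,U_{k,\tau}]=\nabla L_\tau(U_{k,\tau})$.*

Parts (i), (ii) and (iii)(a) are the setting of Yang et al. (2022). If their constants are $G_0$ and $\Lambda_0$, take $G=\Gamma\sqrt{2N+1}\,G_0$ and $\Lambda=\Gamma\Lambda_0$. Part (i) follows from their Assumption 7(i) by taking expectations, and they use part (ii) at their (40) and (51).

They use part (iii)(a) at their (26), (32) and (42), although their Assumption 7(ii) mentions the smoothness of $L$ only. Example 2 shows that smoothness of $L$ alone does not suffice. Alternative (b) is an addition, which asks for smoothness only of the expected loss in each time slot.

### 2.1. A Descent Inequality for One Cycle

Let $\Delta_k=\mathbb E[L(U_k)]-L^*\ge0$.

**Lemma 2.** *Under Assumption 1, for every $k$ and every $\eta_k>0$,*

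$$\Delta_{k+1}\le\Delta_k-\eta_k\,\mathbb E|\nabla L(U_k)|^2+\big(\tfrac32+\Lambda\eta_k\big)\Lambda G^2\eta_k^2.\tag{2}$$

Appendix A proves the lemma. This is the only place where the cyclical structure enters.

### 2.2. Convergence Analysis

We call $L$ $\sigma$-strongly convex if $L(w)\ge L(u)+\langle\nabla L(u),w-u\rangle+\frac\sigma2|w-u|^2$ for all $u,w$. Its minimizer is then denoted by $U^*$.

**Theorem 3** (Yang et al., 2022, Theorem 8, with the step-size condition corrected)**.** *Let Assumption 1 hold.*

- *If $\eta_k=\Theta(1/\sqrt{K+1})$ uniformly over $0\le k\le K$, then*
$$\min_{0\le k\le K}\mathbb E|\nabla L(U_k)|^2=\mathcal O\Big(\frac1{\sqrt{K+1}}\Big).$$
- *If $\eta_k=\Theta(1/\sqrt k)$ for $k\ge1$, then*
$$\min_{0\le k\le K}\mathbb E|\nabla L(U_k)|^2=\mathcal O\Big(\frac{\log(K+1)}{\sqrt{K+1}}\Big).$$
- *If $L$ is $\sigma$-strongly convex and $\psi/k\le\eta_k\le\psi'/k$ for all large $k$, where $\psi'\ge\psi>1/(2\sigma)$, then*
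$$\mathbb E|U_K-U^*|^2=\mathcal O(1/K).$$
*In particular, this rate holds for every block $\theta_n$ and $\rho_n$.*

Appendix B derives the theorem from Lemma 2.

The original statement prints the first two bounds without an expectation. Its proof ends, at its (53) and (56), with the expectations displayed here. By Markov's inequality, the same bounds hold for $\min_k|\nabla L(U_k)|^2$ with probability at least $1-\epsilon$, at the cost of a factor $1/\epsilon$.

### 2.3. Discussions

**The step-size condition.** The original statement takes $\eta_k=\psi/k$ with $\psi<(2\sigma^2)^{-1}$. A standard mean-estimation problem shows that the right condition is $\psi>1/(2\sigma)$.

**Example 1.** Take $\Gamma=1$, $N=0$, $b_0(x;u)=u$ and $\ell(f,y)=\frac\sigma2(f-y)^2$. Each cycle supplies one independent uniform label $y_k\in\{-1,1\}$. Then $L(u)=\frac\sigma2(u^2+1)$ and $U^*=0$.

Let $U_0=0$, $\eta_0\le1/\sigma$ and $q=\sigma\psi\in(0,\frac12]$. For $k\ge1$ the update is $U_{k+1}=(1-q/k)U_k+(q/k)y_k$. The iterates stay in $[-1,1]$, so Assumption 1 holds with $G=2\sigma$ and $\Lambda=\sigma$. However, $m_k=\mathbb E[U_k^2]$ satisfies

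$$m_{k+1}=(1-q/k)^2m_k+q^2/k^2\ge(1-1/k)m_k+q^2/k^2.$$

Multiplying by $k$ and summing gives $Km_{K+1}\ge q^2\log K$, so $m_K$ is not $\mathcal O(1/K)$.

Theorem 3 therefore covers every $\psi$ for which the asserted rate is true in general.

**Smoothness of the individual losses.** Without the Lipschitz requirement in (iii), all three conclusions can fail.

**Example 2.** Let $\Gamma=2$ and $u_+=\max\{u,0\}$. In every cycle, let the two batch losses be the positive functions

$$L_1(u)=\tfrac12(u-1)^2-u_++2,\qquad L_2(u)=u_++1.$$

Their sum $L(u)=\frac12(u-1)^2+3$ is smooth and 1-strongly convex. Take any steps in $(0,1)$. From $u\in[-1,0)$, the first update leads to $w=(1-\eta)u+\eta$. The second stays at $w$ if $w<0$, and moves to $(1-\eta)u$ if $w>0$.

Both branches are injective, so the kink $w=0$ is reached from only countably many initial points. From every other $U_0\in[-1,0)$, all gradients used exist and are at most 2 in absolute value, and every $U_k$ lies in $[-1,0)$. Hence $|\nabla L(U_k)|=|U_k-U^*|>1$ for all $k$.

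This is a Fourier learning problem with $N=0$, $y\equiv0$, $\ell(f,y)=(f-y)^2$ and $t$ uniform. During the $\tau$-th half of the period, draw $x$ uniformly from the $\tau$-th half of $[0,1]$, and set $b_0(x;u)=\sqrt{2L_\tau(u)}$ on that half. The density of $(x,t)$ is bounded, so the gradient of the loss is also Lipschitz as a function of $f\in\mathcal L_2$.

## 3. Extension to the Non-Parametric Regime

Yang et al. (2022) also update the coefficient functions directly, after applying a kernel operator $P$ to each gradient. Their separate analysis of this case (Theorem 9 and Appendix G) treats the batch gradients as elements of a Hilbert space and assumes that the spectrum of $P$ is bounded away from zero. In that setting the rate follows from Theorem 3.

**Corollary 4.** *Let $P$ be bounded and self-adjoint, with $\langle u,Pu\rangle\ge\lambda|u|^2$ for some $\lambda>0$. Replace the update in (1) by $U_{k,\tau+1}=U_{k,\tau}-\eta_kPg_{k,\tau}$. Suppose that Assumption 1 holds and $L$ is $\sigma$-strongly convex. If $k\eta_k$ has a finite limit greater than $1/(2\sigma\lambda)$, then $\mathbb E|U_K-U^*|^2=\mathcal O(1/K)$.*

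The proof is in Appendix C. The schedule $\eta_k=(k+\frac12)/(\sigma\lambda(k+1)^2)$ always qualifies. The schedule printed in their Theorem 9 has $\sigma$ in the numerator instead, and qualifies when $2\sigma^2>1$.

## 4. Conclusion and Discussions

The three rates for streaming-SGD follow from one estimate on the component of a cycle's motion along the initial gradient. After that estimate, the analysis is the same as for unbiased SGD. Like the original theorem, ours assumes bounded second moments along the trajectory. We have not tried to weaken this to a growth condition or to optimize the constants.

# Appendix

## A. Proof of Lemma 2

For random vectors, write $(X,Y)=\mathbb E\langle X,Y\rangle$ and $\|X\|=(X,X)^{1/2}$. Fix $k$ and set

$$\eta=\eta_k,\qquad g=\sum_\tau g_{k,\tau},\qquad v=\nabla L(U_k),$$

so that $U_{k+1}=U_k-\eta g$. By (i) and the triangle inequality,

$$\|g\|\le G,\qquad\|U_{k,\tau}-U_k\|\le\eta G.$$

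Since $U_0$ is fixed, all iterates are square-integrable. With (i) and the Lipschitz conditions, this makes every expectation below finite.

Let $F_\tau=\widehat L_{k,\tau}$ in case (a), and $F_\tau=L_\tau$ in case (b). Because $v$ is a function of $U_k$, both cases give

$$\|v\|^2=\sum_\tau\big(v,\nabla F_\tau(U_k)\big),\qquad(v,g)=\sum_\tau\big(v,\nabla F_\tau(U_{k,\tau})\big).$$

In case (a), the first identity follows by conditioning and the second by definition. In case (b) it is the other way round. Subtracting them and applying Cauchy–Schwarz and the Lipschitz condition, we get

$$\|v\|^2-(v,g)\le\|v\|\sum_\tau\frac\Lambda\Gamma\|U_k-U_{k,\tau}\|\le\Lambda\eta G\|v\|.\tag{3}$$

We use (3) twice. First, since $(v,g)\le G\|v\|$, it gives $\|v\|\le(1+\Lambda\eta)G$. Second, inserting this bound on its right-hand side gives

$$(v,g)\ge\|v\|^2-(1+\Lambda\eta)\Lambda G^2\eta.\tag{4}$$

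Integrating the $\Lambda$-Lipschitz gradient of $L$ along the segment from $U_k$ to $U_k-\eta g$, and taking expectations, yields

$$\Delta_{k+1}\le\Delta_k-\eta(v,g)+\tfrac12\Lambda\eta^2\|g\|^2.$$

Substituting (4) and $\|g\|\le G$ proves (2). ∎

## B. Proof of Theorem 3

In each case the steps are bounded by some $\bar\eta$ that does not depend on $k$ or $K$. With $C=(\frac32+\Lambda\bar\eta)\Lambda G^2$, Lemma 2 gives

$$\Delta_{k+1}\le\Delta_k-\eta_k\,\mathbb E|\nabla L(U_k)|^2+C\eta_k^2.\tag{5}$$

### B.1. Strongly Convex Case

For every $u$,

$$\frac\sigma2|u-U^*|^2\le L(u)-L^*\le\frac1{2\sigma}|\nabla L(u)|^2.\tag{6}$$

The left inequality is the definition of strong convexity at $U^*$. The right one follows by minimizing both sides of that definition over $w$.

Put $p=2\sigma\psi>1$, and choose an integer $k_0\ge p$ from which the step-size bounds hold. By (5) and (6),

$$\Delta_{k+1}\le(1-p/k)\Delta_k+C\psi'^2/k^2\qquad(k\ge k_0).$$

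Let $M=\max\{k_0\Delta_{k_0},\,C\psi'^2/(p-1)\}$. The bound $\Delta_k\le M/k$ holds at $k=k_0$. If it holds at some $k\ge k_0$, then

$$\Delta_{k+1}\le\frac{M(k-p)+M(p-1)}{k^2}=\frac{M(k-1)}{k^2}\le\frac M{k+1}.$$

By induction and (6), $\mathbb E|U_K-U^*|^2\le2M/(\sigma K)$ for all $K\ge k_0$.

### B.2. Non-Convex Case

Summing (5) over $0\le k\le K$ and using $\Delta_{K+1}\ge0$, we get

$$\min_{0\le k\le K}\mathbb E|\nabla L(U_k)|^2\le\frac{\Delta_0+C\sum_{k=0}^K\eta_k^2}{\sum_{k=0}^K\eta_k}.$$

The denominator is $\Theta(\sqrt{K+1})$ for both schedules. The numerator is $\mathcal O(1)$ for the first and $\mathcal O(\log(K+1))$ for the second. ∎

## C. Proof of Corollary 4

Give the space the inner product $\langle u,w\rangle_P=\langle u,P^{-1}w\rangle$. The gradient of a function $F$ becomes $P\nabla F$, so the modified update is exactly (1). The two norms are equivalent and $P$ commutes with conditional expectations, so Assumption 1 holds with new constants. Since $|u|^2\ge\lambda|u|_P^2$, the loss is $\sigma\lambda$-strongly convex in the new norm. The last part of Theorem 3 gives the rate in that norm, and hence in the original one. ∎
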